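# An Optimal Transpose-Free Auxiliary Problem Algorithm for Monotone Affine Variational Inequalities and Generalized Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A solvable monotone generalized linear complementarity problem over a polyhedral cone (GLCP) can be written as an affine variational inequality with a mapping $T(x)=Qx+r$. Suppose that the numerical range of $Q$ lies in a known compact convex subset $\Lambda$ of the closed right half-plane. We give an auxiliary problem algorithm that uses one value of $T$ and one projection per step. If $0\notin\Lambda$, its relative error after $k$ steps is at most $2\rho^k/(1-\rho^{k+1})$ on every closed convex feasible set, where $\rho$ is the convergence factor of $\Lambda$ for linear equations. In large dimension, no deterministic method that sees $T$ only through its values can guarantee less than $\rho^k$, even without constraints. For symmetric positive definite $Q$ the algorithm attains the Chebyshev bound, which is exactly optimal in this model. If $0\in\Lambda$ and $\Lambda$ is not contained in the imaginary axis, we determine the number of evaluations needed for a small gap, up to absolute constants. We also give a convergence condition for the method of Ferris and Mangasarian that is sufficient for $Q$ and necessary for $Q\oplus Q$.

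**Keywords** GLCP, auxiliary problem method, numerical range, Faber polynomials, optimal convergence rate

## 1 Introduction

Take $M,N\in R^{m\times n}$ and $p,q\in R^m$, and put $F(x)=Mx+p$, $G(x)=Nx+q$. For a polyhedral cone $\mathscr K\subset R^m$ with dual cone $\mathscr K^*$, the GLCP ([1,2]) asks for a point $x^*$ with

$$F(x^*)\in\mathscr K,\qquad G(x^*)\in\mathscr K^*,\qquad F(x^*)^\top G(x^*)=0. \tag{1.1}$$

When (1.1) is solvable and $M^\top N$ is positive semi-definite, it reduces to an affine variational inequality: find $x^*\in C$ such that

$$\langle T(x^*),x-x^*\rangle\ge0\quad\forall x\in C,\qquad T(x)=Qx+r. \tag{1.2}$$

We allow $C$ to be any nonempty closed convex set.

Zhang and Sun [1] reduced (1.1) to a symmetric problem (1.2). They proved that the auxiliary problem method of Ferris and Mangasarian [3] converges on it, but gave no rate. Classical analyses of such methods use strong monotonicity, norm contraction or co-coercivity ([4,5,6]). We ask how fast any method of this kind can be, and in particular whether the constraints slow it down.

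Suppose that $x^\top Qx\ge\mu\|x\|^2$ and $\|Q\|\le L$, and put $\kappa=L/\mu$. Extragradient methods need $O(\kappa\log(1/\varepsilon))$ steps [7], and they reach a gap $O(1/k)$ when $\mu=0$ [8]. For symmetric $Q$, accelerated methods need $O(\sqrt\kappa\log(1/\varepsilon))$ steps [9]. However, an analysis valid for all smooth strongly convex functions cannot give a factor below $1-1/\sqrt\kappa$ per step [10], whereas linear equations allow $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Peaceman–Rachford splitting attains the latter factor, but solves a linear system in each step [11]. Other linear rates rest on error bounds or on identifying the active constraints ([12,13]).

Much more is known without constraints. There, the worst-case rate for a given enclosure of the numerical range is attained by Faber polynomials ([14,15]), and related ideas have been applied to unconstrained games [16].

This paper carries the Faber bound over to (1.2) with no loss. There are three contributions.

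First, Algorithm 3.1 satisfies, on every $C$, the bound that Beckermann [15] proved for linear equations (Theorem 3.1). The algorithm feeds the earlier projection residuals back into the iteration, with coefficients taken from the derivative of a conformal map. A regularized version treats the semi-definite case (Theorem 3.2).

Second, these bounds are optimal up to absolute constants among deterministic methods that only evaluate $T$ (Section 4). For the class of matrices above, the optimal factor per step is $1-4/(3\sqrt3\,\kappa)+O(\kappa^{-2})$. For strongly convex quadratic programs, the Chebyshev bound is the exact minimax error at every step. For a numerical range in a sector of half-angle $\theta$, the optimal gap has order $k^{-2(1-\theta/\pi)}$. To our knowledge these bounds were not previously attained under constraints.

Third, we characterize the convergence of the classical auxiliary problem method, including that of [3] for nonsymmetric matrices (Section 5). The condition is sufficient for $Q$ and necessary for $Q\oplus Q$.

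The enclosure must be known, and in general the algorithm stores all its iterates. The lower bounds need a dimension that is large relative to $k$. They do not cover methods that also multiply by $Q^\top$, which is no restriction in the symmetric case.

Several tools are borrowed. The positivity in Lemma 2.2 is classical and underlies [15]. Treating an algorithm as a linear system in feedback with a monotone map comes from control theory; see [17]. The lower bounds adapt Nemirovsky's argument for linear equations [18].

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_C$ is the projection onto $C$. We write $z^{\mathsf H}$ for the conjugate transpose, and $W(Q)=\{z^{\mathsf H}Qz: z\in\mathbb C^n,\ \|z\|=1\}$ for the numerical range, which is a convex set.

## 2 Reformulation of the GLCP and the numerical range

We begin with a reduction that needs no new variables.

**Lemma 2.1** Let $Q=M^\top N$, $r=M^\top q$ and $C=\{x: F(x)\in\mathscr K\}$. Every solution of (1.1) solves (1.2). The converse holds if $M$ is square and nonsingular, or if $Q$ is positive definite and (1.1) is solvable.

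**Proof.** The identity $\langle T(x^*),x-x^*\rangle=\langle G(x^*),F(x)-F(x^*)\rangle$ gives the first claim. If $M$ is nonsingular, then $F(C)=\mathscr K$, and a variational inequality on a cone is a complementarity problem. If $Q$ is positive definite, then (1.2) has only one solution. ∎

The remaining solvable semi-definite problems are reduced to (1.2) in [1, Theorem 2.1]. From now on we work with (1.2).

**Assumption 2.1.** $W(Q)\subset\Lambda$, where $\Lambda$ is a given compact convex subset of $\{\operatorname{Re}\lambda\ge0\}$ that is symmetric about the real axis and has more than one point.

The symmetry is no restriction, since $Q$ is real. Put $\mu=\min_{\lambda\in\Lambda}\operatorname{Re}\lambda$. Then $\mu\in\Lambda$ and $x^\top Qx\ge\mu\|x\|^2$. In particular, $\mu>0$ if and only if $0\notin\Lambda$.

Let $\psi$ be the conformal map of $\{|\zeta|>1\}$ onto $\mathbb C\setminus\Lambda$ of the form

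$$\psi(\zeta)=-c\,\zeta\,a(1/\zeta),\qquad c>0,\qquad a(w)=\sum_{j\ge0}a_jw^j,\quad a_0=1.$$

By symmetry the $a_j$ are real, and $\psi$ maps $(1,\infty)$ onto $(-\infty,\mu)$. Define

$$b(w)=-\psi'(1/w)/c=\sum_{j\ge0}b_jw^j,\qquad b_j=(1-j)a_j .$$

This function has no zero in the unit disc. The Green function of $\Lambda$ is $g_\Lambda=\log|\psi^{-1}|$. When $\mu>0$, the convergence factor of $\Lambda$ is

$$\rho=1/\psi^{-1}(0)=\exp(-g_\Lambda(0))\in(0,1).$$

**Lemma 2.2** Under Assumption 2.1, the matrix function

$$H(w)=\frac{a(w)I+wQ/c}{b(w)} \tag{2.1}$$

satisfies $H(0)=I$ and $\operatorname{Re}z^{\mathsf H}H(w)z\ge0$ for all $|w|<1$ and $z\in\mathbb C^n$.

**Proof.** Let $\|z\|=1$, $\lambda=z^{\mathsf H}Qz$ and $\zeta=1/w$. Then

$$z^{\mathsf H}H(w)z=\frac{\psi(\zeta)-\lambda}{\zeta\psi'(\zeta)}.$$

Since $\Lambda$ is convex and contains $\lambda$, the function $\chi_t(\zeta)=\psi^{-1}(\lambda+t(\psi(\zeta)-\lambda))$ is defined for $t\ge1$. It maps $\{|\zeta|>1\}$ into itself and fixes $\infty$. Schwarz's lemma gives $|\chi_t(\zeta)|\ge|\zeta|$, with equality at $t=1$. Differentiating $\log|\chi_t(\zeta)|$ at $t=1$ proves the claim. ∎

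The Faber polynomials $\Phi_k$ of $\Lambda$ are defined by

$$\frac{b(w)}{a(w)+w\lambda/c}=\sum_{k\ge0}\Phi_k(\lambda)w^k .$$

The polynomial $\Phi_k$ is real and has degree $k$, and $\Phi_k(\psi(\zeta))-\zeta^k$ vanishes at $\infty$. For convex $\Lambda$, Kövari and Pommerenke ([19]; see also [15]) proved that this difference has modulus at most $1$ on $|\zeta|>1$. Our sign convention for $\psi$ only multiplies $\Phi_k$ by $(-1)^k$. By Schwarz's lemma,

$$|\Phi_k(\psi(\zeta))-\zeta^k|\le1/|\zeta|,\qquad |\zeta|>1. \tag{2.2}$$

We need two real sequences, defined by the power series

$$f(w)=\sum_{k\ge0}f_kw^k=\frac{b(w)}{a(w)},\qquad s(w)=\sum_{k\ge0}s_kw^k=\frac{w}{c\,a(w)}.$$

Thus $f_0=1$, $s_0=0$, and

$$af=b,\qquad bs=wf/c. \tag{2.3}$$

**Lemma 2.3** If $\mu>0$, then $f_k\ge\rho^{-k}-\rho>0$ and $s_k>0$ for all $k\ge1$.

**Proof.** Since $f_k=\Phi_k(0)$, the first claim follows from (2.2) at $\zeta=1/\rho$. Inequality (2.2) also shows that the zeros $\lambda_1,\dots,\lambda_k$ of $\Phi_k$ lie in $\Lambda$. From $b=a-wa'$ we obtain

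$$\log\bigl(a(w)+w\lambda/c\bigr)=-\sum_{k\ge1}\Phi_k(\lambda)\frac{w^k}{k}.$$

Differentiation at $\lambda=0$ gives

$$s_k=-\frac{\Phi_k'(0)}k=\frac{f_k}k\sum_{i=1}^k\operatorname{Re}\frac1{\lambda_i}>0.\qquad∎$$

## 3 Auxiliary problem method with memory and convergence

The algorithm is stated for $\mu>0$.

**Algorithm 3.1**

Step 1. Take any $x^0\in R^n$. Put $u^0=0$, $f_0=1$ and $k=1$.

Step 2. Compute $f_k=b_k-\sum_{j=1}^ka_jf_{k-j}$, and determine $y^k$ from

$$f_ky^k=b_kx^0-\frac{f_{k-1}}{c}\,T(x^{k-1})-\sum_{j=1}^kf_{k-j}\bigl(a_jx^{k-j}+b_ju^{k-j}\bigr). \tag{3.1}$$

Step 3. Let $x^k$ solve the auxiliary problem

$$\min\ \tfrac12\|x-y^k\|^2\quad\text{s.t. } x\in C,$$

and put $u^k=y^k-x^k$. Increase $k$ by one and return to Step 2.

Computing $x^k$ takes $k$ values of $T$ and $k$ projections. The analysis rests on the following inequality.

**Lemma 3.1** Let $H(w)=\sum_{j\ge0}H_jw^j$ be analytic in the unit disc, with real matrices $H_j$, $H_0=I$, and $\operatorname{Re}z^{\mathsf H}H(w)z\ge0$ for all $z$ and $|w|<1$. Let real vectors $e_i,m_i$ satisfy

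$$\sum_{j=0}^iH_je_{i-j}=-m_i,\qquad i\ge1. \tag{3.2}$$

Then, for all $k\ge1$ and $t\in R$,

$$\sum_{i=1}^{k-1}\langle e_i,m_i\rangle+t\langle e_k,m_k\rangle+t(1-t)\|e_k\|^2\le\|e_0\|^2 . \tag{3.3}$$

**Proof.** Put $v_i=e_i$ for $i<k$, $v_k=te_k$, and $V(w)=\sum_{i=0}^kv_iw^i$. For $0<\xi<1$,

$$0\le\operatorname{Re}\int_{|w|=1}V(w)^{\mathsf H}H(\xi w)V(w)\,\frac{|dw|}{2\pi}
=\sum_{i=0}^k\sum_{j=0}^i\xi^j\langle v_i,H_jv_{i-j}\rangle. \tag{3.4}$$

Let $\xi\to1$. The inner sum becomes $\|e_0\|^2$ for $i=0$ and $-\langle e_i,m_i\rangle$ for $0<i<k$. For $i=k$ it becomes $t\langle e_k,-m_k-(1-t)e_k\rangle$. This gives (3.3). ∎

**Theorem 3.1** Let Assumption 2.1 hold with $\mu>0$, and let $x^*$ be the solution of (1.2). For every $k\ge1$, the iterates of Algorithm 3.1 have the following properties.

(i) The error satisfies

$$\|x^k-x^*\|\le\frac{2}{f_k}\|x^0-x^*\|\le\frac{2\rho^k}{1-\rho^{k+1}}\|x^0-x^*\|.$$

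(ii) Put $\sigma_k=\sum_{i=1}^kf_is_i$ and $\bar x^k=\sigma_k^{-1}\sum_{i=1}^kf_is_ix^i$. Then $\bar x^k\in C$, $\ \sigma_k\ge(f_k^2/4-1)/\mu$, and

$$\langle T(x),\bar x^k-x\rangle\le\|x^0-x\|^2/\sigma_k\qquad\forall x\in C.$$

**Proof.** Introduce the formal power series

$$X=\sum_{i\ge0}f_ix^iw^i,\qquad Y=\sum_{i\ge0}f_iT(x^i)w^i,\qquad U=\sum_{i\ge0}f_iu^iw^i .$$

Since $y^k=x^k+u^k$, the recursion (3.1) says that

$$aX+\frac wcY+bU=b\,x^0. \tag{3.5}$$

Fix $x\in C$ and put

$$e_i=f_i(x^i-x),\qquad m_i=f_iu^i+s_iT(x).$$

These sequences have the generating series $\mathcal E=X-fx$ and $\mathcal M=U+sT(x)$. Because $T$ is affine, $Q\mathcal E=Y-fT(x)$. Hence (3.5) and (2.3) give

$$\Bigl(aI+\frac wcQ\Bigr)\mathcal E+b\mathcal M=bx^0-af\,x+\Bigl(bs-\frac wcf\Bigr)T(x)=b\,(x^0-x).$$

Dividing by $b$, we find $H\mathcal E+\mathcal M=e_0$, with $H$ from (2.1). Thus (3.2) holds, and Lemmas 2.2 and 3.1 give (3.3).

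For $i\ge1$ the projection in Step 3 satisfies $\langle u^i,x^i-x\rangle\ge0$. Therefore

$$\langle e_i,m_i\rangle\ge f_is_i\langle T(x),x^i-x\rangle, \tag{3.6}$$

and $f_is_i>0$ by Lemma 2.3.

For $x=x^*$ the right side of (3.6) is nonnegative. Then (3.3) with $t=\frac12$ yields $\|e_k\|\le2\|e_0\|$. Together with Lemma 2.3, this proves (i).

For arbitrary $x\in C$, (3.6) and (3.3) with $t=1$ give the last inequality of (ii). The point $\bar x^k$ lies in $C$ by convexity.

It remains to bound $\sigma_k$. The $1\times1$ matrix $(\mu)$ satisfies Assumption 2.1, and its function (2.1) satisfies $Hf=1+\mu s$. We may therefore apply (3.3) with $e_i=f_i$, $m_i=-\mu s_i$ and $t=\frac12$. This gives $f_k^2/4\le1+\mu\sigma_k$. ∎

**Remark 3.1** Part (i) also holds for the inclusion $0\in T(x)+A(x)$, where $A$ is any maximal monotone operator. In Step 3 take $x^k=(I+(s_k/f_k)A)^{-1}y^k$. For $x=x^*$, monotonicity gives $\langle e_i,m_i\rangle\ge0$, which is all that the proof of (i) needs from Step 3.

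When $\mu=0$, we measure accuracy by the usual restricted gap

$$\operatorname{Gap}_R(y)=\sup\{\langle T(x),y-x\rangle: x\in C,\ \|x-x^0\|\le R\}.$$

**Theorem 3.2** Let Assumption 2.1 hold with $\mu=0$, and let (1.2) have a solution $x^*$ with $\|x^*-x^0\|\le R$. Given $\varepsilon>0$, apply Algorithm 3.1 to $T_\varepsilon(x)=T(x)+\varepsilon(x-x^0)$ with the set $\Lambda+\varepsilon$. Then

$$\operatorname{Gap}_R(\bar x^k)\le4\varepsilon R^2\qquad\text{whenever } k\ge 2/g_\Lambda(-\varepsilon).$$

**Proof.** Let $x_\varepsilon$ solve the variational inequality for $T_\varepsilon$. Adding the inequalities for $x_\varepsilon$ and $x^*$, and using monotonicity, we get $\langle x_\varepsilon-x^0,x^*-x_\varepsilon\rangle\ge0$. Hence $\|x_\varepsilon-x^0\|\le R$.

The convergence factor of $\Lambda+\varepsilon$ is $\exp(-g_\Lambda(-\varepsilon))$. Lemma 2.3 gives $f_k\ge \exp(2)-1$, so $f_k^2/4-1\ge9$. By Theorem 3.1(ii),

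$$\langle T_\varepsilon(x),\bar x^k-x\rangle\le\frac\varepsilon9\|x^0-x\|^2\qquad\forall x\in C. \tag{3.7}$$

Put $d=\|\bar x^k-x_\varepsilon\|$. At $x=(\bar x^k+x_\varepsilon)/2$ the left side of (3.7) is at least $\varepsilon d^2/4$. Thus $d/2\le(R+d/2)/3$, that is, $d\le R$.

For $x\in C$ with $\|x-x^0\|\le R$ we now have $\|\bar x^k-x\|\le3R$. Using (3.7) again,

$$\langle T(x),\bar x^k-x\rangle\le\varepsilon R^2/9+3\varepsilon R^2\le 4\varepsilon R^2.\qquad∎$$

## 4 Optimality of the method

An *evaluation method* is a deterministic procedure that is given $n$, $C$, $\Lambda$, $x^0$ and a bound on $\|x^0-x^*\|$. It evaluates $T$ at $k$ adaptively chosen points and returns a point $\hat x$. All other computation, including projection, is free.

A *projection method* starts at $x^0=y^0=0\in C$ and forms

$$x^i=\Pi_C(y^i),\qquad y^i\in\operatorname{span}\{x^j,y^j,T(x^j):j<i\}.$$

After $k$ steps it returns a point $\hat x\in\operatorname{span}\{x^1,\dots,x^k\}$. Its coefficients may depend on all the data. Algorithm 3.1, started at $0\in C$, is a method of both kinds.

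For $\mu>0$ put

$$E_k=\min\Bigl\{\max_{\lambda\in\Lambda}|P(\lambda)|:\ P\text{ a polynomial},\ \deg P\le k,\ P(0)=1\Bigr\}.$$

The maximum principle for $P(\psi(\zeta))\zeta^{-k}$ gives $E_k\ge\rho^k$.

**Lemma 4.1** If $\lambda\in W(Q)$, the compression of $Q\oplus Q$ to some two-dimensional subspace is multiplication by $\lambda$ on $\mathbb C\cong R^2$.

**Proof.** Write $\lambda=z^{\mathsf H}Qz$, where $z=u+\mathrm iv$ is a unit vector. Then

$$\operatorname{Re}\lambda=u^\top Qu+v^\top Qv,\qquad \operatorname{Im}\lambda=u^\top Qv-v^\top Qu.$$

The vectors $(u,v)$ and $(-v,u)$ are orthonormal, and in this basis the compression is $\begin{pmatrix}\operatorname{Re}\lambda&-\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&\operatorname{Re}\lambda\end{pmatrix}$. ∎

**Theorem 4.1** Let $\Lambda$ be as in Assumption 2.1 with $\mu>0$. Let $k\ge0$, $R>0$ and $x^0=0$. In each of the following settings there is a problem (1.2) with $\|x^*\|=R$ for which $\|\hat x-x^*\|\ge E_kR$.

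(i) The method is any given evaluation method with $k$ evaluations. The problem has $C=R^n$ for some $n$, and $Q$ is normal with $W(Q)\subset\Lambda$.

(ii) The method is any projection method with $k$ steps, and $Q_0$ is any prescribed real matrix with $W(Q_0)=\Lambda$. The matrix $Q$ is a direct sum of copies of $Q_0$, and $C$ is a subspace.

**Proof.** On polynomials of degree at most $k$, with the maximum norm on $\Lambda$, the functional $P\mapsto P(0)$ has norm $1/E_k$. By the Hahn–Banach and Riesz theorems it is represented by a complex measure on $\Lambda$ of total variation $1/E_k$. Normalize the modulus of this measure to a probability measure $\omega$. The Cauchy–Schwarz inequality gives

$$\int|P|^2\,d\omega\ge E_k^2\qquad\text{if }\deg P\le k,\ P(0)=1.$$

Only finitely many moments of $\omega$ occur here. By Carathéodory's theorem we may assume that $\omega$ consists of masses $\omega_1,\dots,\omega_l$ at points $\lambda_1,\dots,\lambda_l\in\Lambda$.

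Regard $D=\operatorname{diag}(\lambda_i)$ as a real operator on $Z=\mathbb C^l\cong R^{2l}$. It is normal, and $W(D)\subset\Lambda$. The vector $v=R(\sqrt{\omega_i})_i$ has norm $R$. Put $K_j=\operatorname{span}\{Dv,\dots,D^jv\}$, with $K_0=\{0\}$. If $x\in K_k$, then $v-x=P(D)v$ with $\deg P\le k$ and $P(0)=1$. Therefore

$$\operatorname{dist}(v,K_k)\ge E_kR. \tag{4.1}$$

(ii) By Lemma 4.1, $D$ is the compression of a direct sum $Q$ of $2l$ copies of $Q_0$ to a subspace $C$. Identify $C$ with $Z$ and put $r=-Dv$. Then $\Pi_CT(x)=D(x-v)$ on $C$, so $x^*=v$. By induction $x^i\in K_i$, and (4.1) applies.

(i) Work in $Z^{k+2}$, with blocks numbered $0,\dots,k+1$. Put

$$\hat v=(v,0,\dots,0),\qquad \hat T(x)=(D\oplus\cdots\oplus D)(x-\hat v).$$

We take $T(x)=O^\top\hat T(Ox)$, and construct the orthogonal matrix $O$ while the method runs. Let $V_j$ consist of the vectors whose block $0$ lies in $K_j$ and whose blocks after the $j$-th vanish.

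Suppose that $O$ is already defined, as an isometry into $V_{j-1}$, on the span of the first $j-1$ queries and answers. Extend it to the $j$-th query $z$ by sending the new orthogonal component of $z$, if any, into block $j$. Then $\hat T(Oz)\in V_j$. If this vector is not yet in the range of $O$, normalize its component orthogonal to the range, and make it the image of a unit vector orthogonal to the domain. Answer the query with $O^{-1}\hat T(Oz)$. The range of $O$ now lies in $V_j$, so the construction continues.

At the end, send the new component of $\hat x$ into block $k+1$, and complete $O$ to an orthogonal matrix. All answers agree with $T$, and $x^*=O^\top\hat v$. Block $0$ of $O\hat x$ lies in $K_k$, so (4.1) applies. ∎

Part (ii) explains why the numerical range is the right object. Once constraints are present, a projection method cannot gain in the worst case from a favorable distribution of the eigenvalues.

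**Corollary 4.1** For $\mu>0$, consider the smallest relative error that an evaluation method can guarantee with $k$ evaluations, over all problems (1.2) satisfying Assumption 2.1. It lies between $E_k\ge\rho^k$ and $3\rho^k$.

**Proof.** The lower bound is Theorem 4.1(i). For the upper bound, use Theorem 3.1(i) if $\rho^k\le\frac13$, and return $x^0$ otherwise. ∎

**Theorem 4.2** Let $\Lambda$ be as in Assumption 2.1 with $\mu=0$, and let $\varepsilon>0$ satisfy $240\varepsilon\in\Lambda$. Let $k(\varepsilon)$ be the least number of evaluations that guarantees a point $\hat x\in C$ with $\operatorname{Gap}_R(\hat x)\le\varepsilon R^2$ on all problems of Theorem 3.2. Then

$$\frac1{240\,g_\Lambda(-\varepsilon)}\le k(\varepsilon)\le\Bigl\lceil\frac8{g_\Lambda(-\varepsilon)}\Bigr\rceil .$$

**Proof.** The function $g_\Lambda$ is positive and harmonic in the open left half-plane. Harnack's inequality gives

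$$g_\Lambda(-t\eta)\le t\,g_\Lambda(-\eta),\qquad t\ge1,\ \eta>0. \tag{4.2}$$

The upper bound follows from (4.2) and Theorem 3.2, applied with $\varepsilon/4$.

For the lower bound, put $\eta=240\varepsilon$ and $\Lambda'=(\Lambda+\eta)/2$. Convexity gives $\Lambda'\subset\Lambda$. Also $\operatorname{Re}\lambda\ge\eta/2$ on $\Lambda'$, and $g_{\Lambda'}(0)=g_\Lambda(-\eta)$.

Let $k\le1/g_\Lambda(-\eta)$ and put $\delta=\exp(-1)R/4$. Theorem 4.1(i), applied to $\Lambda'$, gives an unconstrained problem with $\|x^*\|=R/2$ and $\|\hat x-x^*\|\ge2\delta$. Let $x$ be the point of the segment $[x^*,\hat x]$ at distance $\delta$ from $x^*$. Then $\|x\|\le R$, and

$$\operatorname{Gap}_R(\hat x)\ge\langle Q(x-x^*),\hat x-x\rangle\ge\frac\eta2\delta^2=\frac{240}{32\exp(2)}\,\varepsilon R^2>\varepsilon R^2 .$$

Hence $k(\varepsilon)>1/g_\Lambda(-\eta)$, and (4.2) completes the proof. ∎

## 5 Convergence of the method without memory

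For a symmetric positive definite matrix $S$, the classical auxiliary problem method is

$$x^{k+1}=\arg\min_{y\in C}\ \Bigl\{\langle T(x^k),y-x^k\rangle+\tfrac12(y-x^k)^\top S(y-x^k)\Bigr\}. \tag{5.1}$$

Lemma 3.1 also tells us when it converges. In this section $Q$ may be singular.

**Theorem 5.1** For a real square matrix $Q$, the following are equivalent.

(i) $|z^{\mathsf H}(S-Q)z|<z^{\mathsf H}Sz$ for every complex $z$ with $z^{\mathsf H}Qz\ne0$.

(ii) For each $d\ge1$, with $Q$ and $S$ replaced by direct sums of $d$ copies, (5.1) converges to a solution from every starting point, for all $C$ and $r$ such that (1.2) is solvable.

(iii) The conclusion of (ii) holds for $d=2$, $r=0$ and all two-dimensional subspaces $C$.

**Proof.** After the change of variables $x\mapsto S^{1/2}x$, we may take $S=I$. Put $J=I-Q$. Then (i) says that $W(J)\subset\{|\lambda|<1\}\cup\{1\}$. Clearly (ii) implies (iii).

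Suppose that (i) fails. Choose a nonzero $\lambda\in W(Q)$ with $|1-\lambda|\ge1$, and take the subspace of Lemma 4.1. The only solution is $0$, and (5.1) is multiplication by $1-\lambda$ on this subspace. So (iii) fails.

Now assume (i). Forming direct sums of copies does not change the numerical range, so we may take $d=1$. Let $x^*$ be a solution, and put $e_i=x^i-x^*$ and $m_i=Je_{i-1}-e_i$. Firm nonexpansiveness of $\Pi_C$ gives $\langle e_i,m_i\rangle\ge0$. Apply Lemma 3.1 with $H(w)=I-wJ$ and $t=\frac12$, starting at any index $j$. We obtain

$$\|x^k-x^*\|\le2\|x^j-x^*\|,\qquad k\ge j. \tag{5.2}$$

For $|w|=1$, let $B(w)$ be the Hermitian part of $I-wJ$. Its eigenvalues lie in $[0,2]$, and they are positive if $w\ne1$. Its determinant is a nonzero trigonometric polynomial, so it vanishes at $w=1$ to at most finite order. Hence $B(w)\succeq\delta|1-w|^{2l}I$ for some $\delta>0$ and some integer $l\ge1$.

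Now use (3.4) with $t=1$ and $\xi\to1$. It gives

$$\delta\int_{|w|=1}\Bigl\|(1-w)^l\sum_{i=0}^ke_iw^i\Bigr\|^2\frac{|dw|}{2\pi}\le\|e_0\|^2\qquad\text{for all }k.$$

By Parseval's identity, the $l$-th differences of $\{x^k\}$ are square summable, and so tend to zero.

By (5.2) the sequence is bounded. Choose indices $k_j\to\infty$ such that $x^{k_j+i}$ converges to some $\tilde x^i$ for every $i\ge0$. The sequence $\{\tilde x^i\}$ has vanishing $l$-th differences, so it is a polynomial in $i$. Being bounded, it is constant. By continuity it satisfies (5.1), so $\tilde x^0$ is a solution. Applying (5.2) with $x^*=\tilde x^0$ shows that $x^k\to\tilde x^0$. ∎

The method of Ferris and Mangasarian, as stated in [1], minimizes $(y-x^k)^\top T(y)+\frac\gamma2\|y-x^k\|^2$ over $C$. This is (5.1) with $S=Q+Q^\top+\gamma I$. For a unit vector $z$ with $\lambda=z^{\mathsf H}Qz$, we have $z^{\mathsf H}Sz=2\operatorname{Re}\lambda+\gamma$. Substituting in (i) gives the next result.

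**Corollary 5.1** Let $Q$ be positive semi-definite, not necessarily symmetric, and let $\gamma>0$. The method of Ferris and Mangasarian has property (ii) of Theorem 5.1 if and only if

$$(\operatorname{Im}\lambda)^2<\operatorname{Re}\lambda\,(3\operatorname{Re}\lambda+2\gamma)\qquad\forall\lambda\in W(Q)\setminus\{0\}.$$

It has this property for every $\gamma>0$ if and only if $W(Q)$ lies in the sector $|\arg\lambda|\le\pi/3$.

In particular, every $\gamma>0$ is admissible for the symmetric problem treated in [1].

## 6 Examples

We work out the bounds for three classes of matrices. Here $0<\mu<L$ and $\kappa=L/\mu$.

**Example 6.1** (Convex quadratic programming.) Let $Q$ be symmetric and $\Lambda=[\mu,L]$. Put

$$\tau=\frac{L+\mu}{L-\mu},\qquad t_0=1,\quad t_1=\tau,\quad t_k=2\tau t_{k-1}-t_{k-2},$$

so that $t_k$ is the value of the $k$-th Chebyshev polynomial at $\tau$. Then $c=(L-\mu)/4$, $a=1-2\tau w+w^2$, $b=1-w^2$, and $f_k=2t_k$ for $k\ge1$.

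With $y^0=x^0$ and $y^1=x^0-\frac2{L+\mu}T(x^0)$, Algorithm 3.1 becomes $x^k=\Pi_C(y^k)$ for $k\ge1$, where

$$t_ky^k=2\tau t_{k-1}\Bigl(x^{k-1}-\frac{2}{L+\mu}T(x^{k-1})\Bigr)-t_{k-2}\bigl(2x^{k-2}-y^{k-2}\bigr),\qquad k\ge2 .$$

This is the Chebyshev iteration with the reflected point $2x^{k-2}-y^{k-2}$ in its last term. Theorem 3.1 gives, on every $C$,

$$\|x^k-x^*\|\le\frac{\|x^0-x^*\|}{t_k}\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k\|x^0-x^*\|.$$

By the extremal property of Chebyshev polynomials, $E_k=1/t_k$. Theorem 4.1 therefore shows that the first bound is exactly optimal for every $k$.

For any ellipse $\Lambda$ the function $a$ has degree at most two, so again only two earlier steps need to be stored.

**Example 6.2** (Strongly monotone problems.) Let $x^\top Qx\ge\mu\|x\|^2$ and $\|Q\|\le L$. Take $\Lambda=\{\operatorname{Re}\lambda\ge\mu,\ |\lambda|\le L\}$. The convergence factor of this set was computed in [20]. With $\beta=\arccos(1/\kappa)$, it is

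$$\rho=2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac{4}{3\sqrt3\,\kappa}+O(\kappa^{-2}).$$

The matrices in Theorem 4.1(i) are normal, so they have norm at most $L$ and belong to this class. Its minimax relative error for evaluation methods thus lies between $\rho^k$ and $3\rho^k$.

**Example 6.3** (Angle-bounded problems.) Let $\Lambda=\{|\lambda|\le L,\ |\arg\lambda|\le\theta\}$ with $0\le\theta\le\pi/2$, and put $\nu=\pi/(2\pi-2\theta)$. Near $0$, the map $\lambda\mapsto(-\lambda/L)^\nu$ takes the complement of $\Lambda$ to a half-disc. The transplanted Green function is positive and harmonic there, and vanishes on the diameter. By reflection it has a positive normal derivative at the center. Hence

$$g_\Lambda(-\varepsilon)=\Theta\bigl((\varepsilon/L)^\nu\bigr),\qquad0<\varepsilon\le L,$$

with constants depending only on $\theta$. By Theorem 4.2, the optimal gap after $k$ evaluations is

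$$\Theta\bigl(LR^2\,k^{-2(1-\theta/\pi)}\bigr)\qquad(k\to\infty).$$

This interpolates between the known orders $k^{-2}$ for symmetric problems and $k^{-1}$ for general monotone ones.

Now let $\mu\le L/2$ and $\Lambda'=\Lambda\cap\{\operatorname{Re}\lambda\ge\mu\}$. We have $(\Lambda+2\mu)/2\subset\Lambda'\subset\Lambda$. These inclusions and Harnack's inequality in $\{\operatorname{Re}\lambda<\mu\}$ give

$$\tfrac12g_\Lambda(-\mu)\le\tfrac12g_{\Lambda'}(-\mu)\le g_{\Lambda'}(0)\le g_\Lambda(-2\mu).$$

By Corollary 4.1, reaching a relative error $\varepsilon\le\frac12$ on this class takes $\Theta(\kappa^\nu\log(1/\varepsilon))$ evaluations. For the sector $\theta=\pi/3$ of Corollary 5.1, the two results are a gap of order $k^{-4/3}$ and a complexity of order $\kappa^{3/4}\log(1/\varepsilon)$.
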